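# EXACT GENERALIZED CLARKE EPIDERIVATIVES OF THE EXTREMUM MULTIFUNCTION IN MULTI-OBJECTIVE CONVEX DISCRETE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the generalized Clarke epiderivative of the extremum multifunction of a finite-dimensional multi-objective convex discrete optimal control problem with linear state equations. The formula needs neither a constraint qualification nor differentiability. It assumes a weak form of the domination property, which is automatic when the processes with the reference efficient cost form a bounded set. We then characterize the constraint systems for which ordinary linearization gives the epiderivative for all such costs, in both the differentiable and the nonsmooth case. In the differentiable case it suffices to test costs with $m-1$ criteria, where $m\ge3$ is the largest dimension of a nonpolyhedral tangent cone to a control or endpoint set. This number does not depend on the horizon and cannot be lowered in general.

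*2020 Mathematics Subject Classification.* 49K40, 49J53, 90C29, 93C55.

*Key words and phrases.* Multi-objective discrete optimal control, extremum multifunction, generalized Clarke epiderivative, facial reduction, sensitivity analysis.

## 1. Introduction

When a parametric problem has several objectives, the role of the optimal value is played by the set of efficient values. The derivatives of this extremum multifunction were investigated by Tanino [17]. Chen [6] introduced an epiderivative based on the Clarke tangent cone, and Chuong and Yao [7] computed it for parametric vector problems. Later work includes the semi-derivatives of Luc, Soleimani-damaneh and Zamani [10] and the dual formulas for convex problems of An, Hung and Tuyen [1]. Primal formulas usually rest on a compactness condition for difference quotients of the decisions. For example, in a recent study of smooth, possibly nonconvex problems, Bao and Cao [3, Proposition 3.6] assume that every nonzero linearized feasible direction increases some objective to first order.

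For convex discrete optimal control with one objective, An and Toan [2] computed the subdifferential of the value function. For several objectives, Toan [18, Theorem 4.1] proved that the generalized Clarke epiderivative is the extremum multifunction of the linearized control problem; see [19] for a related derivative. The theorem in [18] assumes differentiability, the domination property, an interiority condition (A1) and a kernel condition (A2). The last one is restrictive: it forces the unperturbed problem to have exactly one feasible process (Subsection 2.2).

We keep the convex, finite-dimensional model of [18] and a weak form of the domination property (Definition 2.1), and prove three results.

- Theorem 4.1 computes the epiderivative without (A1), (A2) or differentiability. It is empty if the adjoint system has no solution with positive weights. Otherwise it is the extremum multifunction of a homogeneous control problem, built stage by stage from the faces that the multipliers generate. No closure operation occurs.
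- Theorem 4.2 gives a necessary and sufficient condition on the constraints for the formula of [18] to hold for all differentiable costs. It also shows that $m-1$ criteria suffice to test this, while $m-2$ may not. Each fixed number $s\ge2$ of criteria is characterized in Theorem 3.5.
- Theorem 4.3 gives the necessary and sufficient condition for nonsmooth costs. Here two criteria always suffice.

Several tools come from earlier work. Passing to a minimal face is the facial reduction of Borwein and Wolkowicz [5]. It was applied to both a conic program and its dual in [9], and to subdifferential calculus in [16]. Closed cones of feasible directions were used to study linear images by Waksman and Epelman [20]; see also Pataki [13]. We use Mirkil's theorem [12] and the lexicographic description of faces [11]. Asking which constraints make a formula true for every objective goes back to Gould and Tolle [8]. To our knowledge, the resulting epiderivative formula, the characterizations and the sharp number of criteria are new.

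Section 2 states the problem and collects facts from convex analysis. Section 3 treats an abstract programming problem. Section 4 contains the control theorems and two examples.

## 2. Problem formulation and auxiliary results

All spaces are finite-dimensional and Euclidean. Vector inequalities are componentwise, and $\lambda>0$ means that every component is positive. For $Y\subset\mathbb R^s$, let $\operatorname{Min}Y=\{y\in Y: Y\cap(y-\mathbb R^s_+)=\{y\}\}$. For a subset $\Gamma$ of a product with first factor $W$, put $\Gamma(w)=\{y:(w,y)\in\Gamma\}$ and $\operatorname{dom}\Gamma=\{w:\Gamma(w)\ne\emptyset\}$.

### 2.1. Control problem

Given $w=(w_0,\dots,w_{N-1})\in W=W_0\times\dots\times W_{N-1}$, we minimize $f=(f^1,\dots,f^s)$ in the Pareto sense, where

$$f^i=\sum_{k=0}^{N-1}h^i_k(x_k,u_k,w_k)+h^i_N(x_N),\tag{1}$$

over states $x_k\in X_k$ and controls $u_k\in U_k$ satisfying

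$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k\quad(0\le k<N),\tag{2}$$

$$x_0\in C_0,\qquad x_N\in C_N,\qquad u_k\in\Omega_k\quad(0\le k<N).\tag{3}$$

The functions $h^i_k$ are finite and convex, the maps $A_k,B_k,T_k$ are linear, and the sets $C_0,C_N,\Omega_k$ are closed and convex.

### 2.2. Reduction to a parametric programming problem

Write $z=(x,u)\in Z$. Then (2) reads $Mz=Lw$, where $Mz=(x_{k+1}-A_kx_k-B_ku_k)_k$ and $Lw=(T_kw_k)_k$. Condition (3) reads $z\in K$, where

$$K=C_0\times X_1\times\dots\times X_{N-1}\times C_N\times\Omega_0\times\dots\times\Omega_{N-1}.$$

Put $Q=\{(w,z):Mz=Lw\}$ and $\Lambda=Q\cap(W\times K)$, and define

$$F(w)=\{f(w,z):z\in\Lambda(w)\},\qquad\mathcal F(w)=\operatorname{Min}F(w).$$

The map $\mathcal F$ is the *extremum multifunction*. Its epigraph is $\operatorname{epi}\mathcal F=\{(w,y):y\in\mathcal F(w)+\mathbb R^s_+\}$. The set $\operatorname{epi}F$ is defined in the same way and is convex.

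Fix $\bar v=(\bar w,\bar z)\in\Lambda$ and write $\bar y=f(\bar v)$. If $\bar y\in\mathcal F(\bar w)$, the *generalized Clarke epiderivative* is

$$D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\big[T^C(\operatorname{epi}\mathcal F;(\bar w,\bar y))(w)\big].$$

Here $T^C(D;x)$ is the Clarke tangent cone, which depends only on $\operatorname{cl}D$ near $x$. For convex $D$ it equals $T(D;x)=\operatorname{cl}\operatorname{cone}(D-x)$, and its polar is the normal cone $\mathcal N(D;x)$.

**Definition 2.1.** The objective $f$ is *admissible* if $\bar y\in\mathcal F(\bar w)$ and $V\cap\operatorname{epi}F\subset\operatorname{cl}\operatorname{epi}\mathcal F$ for some neighborhood $V$ of $(\bar w,\bar y)$.

The inclusion follows from the *domination property*, which asks that $F(w)\subset\mathcal F(w)+\mathbb R^s_+$ for all $w$ near $\bar w$.

The linearized constraints define the closed convex cones

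$$S=Q\cap\big(W\times T(K;\bar z)\big),\qquad R=S(0).$$

Clearly $T_\Lambda:=T(\Lambda;\bar v)\subset S$. Let $f'=f'(\bar v;\cdot)$ be the directional derivative. By the *linearization formula* we mean

$$D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\{f'(w,z):z\in S(w)\}\quad\text{for all }w\in W.\tag{LF}$$

In [18], (LF) is proved for differentiable $f$ under the domination property and

$$\text{(A1)}\quad Q\cap\big(W\times\operatorname{int}T(K;\bar z)\big)\ne\emptyset,\qquad\qquad\text{(A2)}\quad R=\{0\}.$$

Since $\Lambda(\bar w)-\bar z\subset R$, condition (A2) gives $\Lambda(\bar w)=\{\bar z\}$.

### 2.3. Some facts from convex analysis

Below, $D$ is a nonempty closed convex set.

**(F1)** Faces of $D$ are closed, and two faces whose relative interiors meet are equal. If $B\subset D$ is nonempty and convex, the smallest face $\Phi$ containing $B$ satisfies $\operatorname{ri}B\subset\operatorname{ri}\Phi$ [14, Section 18]. It follows that the nonempty faces of a product are the products of nonempty faces.

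**(F2)** If an affine set $\mathcal A$ meets $\operatorname{ri}D$, then $\operatorname{ri}(\mathcal A\cap D)=\mathcal A\cap\operatorname{ri}D$. If $\mathcal A$ is also a subspace, then $T(\mathcal A\cap D;x)=\mathcal A\cap T(D;x)$ for $x\in\mathcal A\cap D$. This is [14, Corollary 6.5.1], applied to $D$ and to $\operatorname{cone}(D-x)$.

**(F3)** If $P$ is a closed convex cone, $J$ is linear and $P\cap\ker J$ is a subspace, then $JP$ is closed [14, Theorem 9.1].

**(F4)** The nonempty sections $\Gamma(w)$ of a closed convex set $\Gamma$ have a common recession cone. If $\Gamma$ is a cone, this is $\Gamma(0)$ [14, Corollary 8.3.3].

**(F5)** Let $D'\subset D$ be convex and stable under addition of the recession cone of $D$. If $D'$ meets every nonempty face of $D$, then $D'=D$. This follows from [14, Theorem 18.5] after factoring out the lineality space.

**(F6)** A closed convex cone whose linear images in $\mathbb R^2$ are all closed is polyhedral [12].

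A nonempty face $\Phi$ of $D$ has *depth at most $s$* if it is the set of lexicographic minimizers over $D$ of a linear map into $\mathbb R^s$. Equivalently, $\Phi$ is reached by minimizing $s$ linear functionals in succession, zero functionals being allowed. Thus exposed faces have depth at most one. The notion is closely related to the singularity degree of facial reduction [21].

**Lemma 2.2.** (i) *A nonempty face $\Phi$ of $D$ has depth at most $\dim D-\dim\Phi$.*

(ii) *Let $m\ge2$, and let $D$ be a finite product of closed convex cones, each polyhedral or of dimension at most $m$. For every affine set $\mathcal A$, the nonempty faces of $\mathcal A\cap D$ have depth at most $m-1$.*

*Proof.* (i) If $\Phi\ne D$, then $\Phi$ misses $\operatorname{ri}D$. By [14, Theorem 11.6], it lies in an exposed face of $D$ of smaller dimension. Repeat the argument in that face.

(ii) Consider first one factor. Faces of a polyhedral cone are exposed, and so is $\{0\}$ whenever it is a face of a closed convex cone. The remaining faces have depth at most $m-1$ by (i). Adding the linear maps of the factors gives the same bound for the faces of $D$.

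Now let $\Phi$ be a nonempty face of $\mathcal A\cap D$, and let $\Psi$ be the smallest face of $D$ containing it. By (F1) and (F2), the face $\mathcal A\cap\Psi$ of $\mathcal A\cap D$ contains $\operatorname{ri}\Phi$ in its relative interior. Hence $\Phi=\mathcal A\cap\Psi$. A map whose lexicographic minimizers over $D$ form $\Psi$ therefore has $\Phi$ as its set of lexicographic minimizers over $\mathcal A\cap D$. ∎

## 3. Generalized Clarke epiderivatives in a multi-objective parametric convex programming problem

In this section $M,L$ are arbitrary linear maps into a common space, $K$ is any closed convex set, and $f:W\times Z\to\mathbb R^s$ is any map with convex components. We keep the notation of Subsection 2.2.

For a closed convex cone $P\subset W\times Z$ and a map $g$ with finite sublinear components, define the convex cone

$$E[P,g]=\{(w,y):y\ge g(w,z)\text{ for some }z\in P(w)\}.$$

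Then $\operatorname{Min}E[P,g](w)=\operatorname{Min}\{g(w,z):z\in P(w)\}$. Applying (F3) to the projection $(w,z,y)\mapsto(w,y)$ shows that

$$E[P,g]\text{ is closed if }\{z\in P(0):g(0,z)\le0\}\text{ is a subspace.}\tag{4}$$

We call a cone $\Gamma\subset W\times\mathbb R^s$ *degenerate* if $\Gamma(0)$ contains a nonzero $y\le0$. We write $\Gamma^*$ for the cone of linear functionals that are nonnegative on $\Gamma$.

**Lemma 3.1.** *Let $\Gamma$ be a convex cone containing $\{0\}\times\mathbb R^s_+$.*

(i) *If $\Gamma$ is degenerate, then $\operatorname{Min}\Gamma(w)=\emptyset$ for all $w$.*

(ii) *If $\Gamma$ is closed, it is nondegenerate if and only if some $(\mu,\lambda)\in\Gamma^*$ has $\lambda>0$. In that case $\Gamma(w)=\operatorname{Min}\Gamma(w)+\mathbb R^s_+$ for all $w$.*

*Proof.* Part (i) follows from $\Gamma(w)+\Gamma(0)\subset\Gamma(w)$.

In (ii), such a pair clearly excludes degeneracy. Conversely, a nondegenerate $\Gamma$ can be strongly separated from the compact set $\{(0,y):y\le0,\ \sum_iy_i=-1\}$, which gives the pair. Then $\langle\lambda,\cdot\rangle$ is bounded below on $\Gamma(w)$, so $\Gamma(w)\cap(y-\mathbb R^s_+)$ is compact for each $y\in\Gamma(w)$. A minimizer of $\langle\lambda,\cdot\rangle$ on this set belongs to $\operatorname{Min}\Gamma(w)$. ∎

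Part (ii) of the next lemma is a version of the standard rule for tangent cones to images of convex sets [15, Theorem 6.43].

**Lemma 3.2.** (i) *If $\bar y\in\mathcal F(\bar w)$ and $\{z\in\Lambda(\bar w):f(\bar w,z)=\bar y\}$ is bounded, then $F(w)\subset\mathcal F(w)+\mathbb R^s_+$ for all $w$. In particular, $f$ is admissible.*

(ii) *If $f$ is admissible, then*

$$\Theta:=T^C(\operatorname{epi}\mathcal F;(\bar w,\bar y))=T(\operatorname{epi}F;(\bar w,\bar y))=\operatorname{cl}E[T_\Lambda,f'].$$

*Proof.* (i) The sets $\{z\in\Lambda(w):f(w,z)\le y\}$ are the sections of a closed convex set. The section at $(\bar w,\bar y)$ is nonempty, and it is bounded because $\bar y$ is efficient. By (F4), all sections are compact. Minimizing $\sum_if^i(w,\cdot)$ over a nonempty section gives an efficient value below $y$.

(ii) The two epigraphs have the same closure near $(\bar w,\bar y)$, so their Clarke tangent cones agree. Since $f(v)-\bar y\ge f'(v-\bar v)$, we have $\operatorname{epi}F-(\bar w,\bar y)\subset E[T_\Lambda,f']$. This gives one inclusion in the last equality.

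For the other, let $v=(w,z)\in\operatorname{cone}(\Lambda-\bar v)$ and $c\ge0$. For small $t>0$,

$$\big(w,\ t^{-1}(f(\bar v+tv)-\bar y)+c\big)\in\Theta .$$

Thus $(w,f'(v)+c)\in\Theta$. By continuity of $f'$, this extends to all $v\in T_\Lambda$. ∎

Some hypothesis like admissibility is unavoidable. Take $f(w,z)=\sqrt{w^2+z^2}-z$ on $\mathbb R^2$, with no constraints and $\bar v=(0,1)$. Then $\mathcal F(w)$ and the epiderivative are empty for $w\neq0$. Adding $\max\{0,|z-1|-1\}$ leaves $f$ unchanged near $\bar v$, but by Lemma 3.2 it makes the epiderivative equal to $\{0\}$ for every $w$.

We now describe $\Theta$ without a closure. Let $\widehat K$ be the smallest face of $K$ containing $\bigcup_w\Lambda(w)$. Then $\Lambda=Q\cap(W\times\widehat K)$, and $Q$ meets $W\times\operatorname{ri}\widehat K$ by (F1). A *multiplier* is a tuple $(\lambda,\xi^1,\dots,\xi^s,\nu)$ with

$$\lambda>0,\qquad\xi^i=(\xi^i_w,\xi^i_z)\in\partial f^i(\bar v),\qquad\nu\in\mathcal N(\widehat K;\bar z),$$

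such that, for some $p$,

$$\sum_i\lambda_i\xi^i_z+\nu+M^*p=0.\tag{5}$$

Suppose that multipliers exist. Let $\Sigma^i$ be the smallest face of $\partial f^i(\bar v)$ containing the component $\xi^i$ of every multiplier. Let $\mathcal N^\sharp$ be the smallest face of $\mathcal N(\widehat K;\bar z)$ containing the component $\nu$ of every multiplier. Put

$$g^i(v)=\max_{\xi\in\Sigma^i}\langle\xi,v\rangle,\qquad K^\sharp=\{z:\langle\nu,z\rangle\le0\text{ for all }\nu\in\mathcal N^\sharp\}.$$

**Theorem 3.3.** *Let $f$ be admissible. If there is no multiplier, then $D^C\mathcal F(\bar w,\bar y)(w)=\emptyset$ for all $w$. Otherwise, for all $w\in W$,*

$$D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\{g(w,z):Mz=Lw,\ z\in K^\sharp\}.$$

*Proof.* Let $\lambda>0$. By Lemma 3.2, $(\mu,\lambda)\in\Theta^*$ if and only if $\bar v$ minimizes $\langle\mu,w\rangle+\langle\lambda,f(w,z)\rangle$ over $\Lambda$. Since $Q$ meets $W\times\operatorname{ri}\widehat K$, the sum rule [14, Theorem 23.8] applies. So the condition holds if and only if there are a multiplier with this $\lambda$ and a vector $p$ satisfying (5) and

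$$\mu+\sum_i\lambda_i\xi^i_w=L^*p.\tag{6}$$

If there is no multiplier, Lemma 3.1 shows that $\Theta$ is degenerate, and the first assertion follows.

Assume now that multipliers exist. Put $P=Q\cap(W\times K^\sharp)$ and $\Gamma=E[P,g]$. It suffices to prove that $\Gamma=\Theta$.

Take $(\mu,\lambda)\in\Theta^*$ with $\lambda>0$, and a corresponding multiplier. If $(w,z)\in P$ and $y\ge g(w,z)$, then (5) and (6) give

$$\langle\mu,w\rangle+\langle\lambda,y\rangle\ge\langle\mu,w\rangle+\sum_i\lambda_i\langle\xi^i,(w,z)\rangle=\langle p,Lw-Mz\rangle-\langle\nu,z\rangle\ge0.$$

The convex cone $\Theta^*\subset W\times\mathbb R^s_+$ contains a pair with $\lambda>0$, so such pairs are dense in it. The bipolar theorem gives $\Gamma\subset\Theta$. Also $g\le f'$ and $T_\Lambda\subset P$, so $E[T_\Lambda,f']\subset\Gamma$. Hence $\operatorname{cl}\Gamma=\Theta$.

It remains to show that $\Gamma$ is closed. Multiplying $\lambda$ and $\nu$ by the same positive number preserves multipliers. Moreover, two multipliers can be combined into a third, with components

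$$\lambda+\tilde\lambda,\qquad\frac{\lambda_i\xi^i+\tilde\lambda_i\tilde\xi^i}{\lambda_i+\tilde\lambda_i},\qquad\nu+\tilde\nu .$$

Thus the vectors $\xi^i$ that occur in multipliers form a convex set for each $i$, and so do the vectors $\nu$. By (F1), for each $i$ some multiplier has $\xi^i\in\operatorname{ri}\Sigma^i$, and some multiplier has $\nu\in\operatorname{ri}\mathcal N^\sharp$. Combining these $s+1$ multipliers gives one with all these properties [14, Theorem 6.1]. Fix it.

Let $z\in P(0)$ and $g(0,z)\le0$. The numbers $\langle\xi^i_z,z\rangle$ and $\langle\nu,z\rangle$ are nonpositive, so they all vanish by (5). A linear functional that attains its maximum over a convex set at a relative interior point is constant on that set. Hence $(0,z)$ annihilates every $\Sigma^i$, and $z$ annihilates $\mathcal N^\sharp$. Therefore $-z\in P(0)$ and $g(0,-z)=0$. By (4), $\Gamma$ is closed. ∎

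We next determine when the simpler formula (LF) is valid.

**Lemma 3.4.** *Let $T_\Lambda=S$ and let $f$ be admissible. Then* (LF) *holds if and only if $E[S,f']$ is degenerate or closed.*

*Proof.* Put $\Gamma=E[S,f']$, so that $\Theta=\operatorname{cl}\Gamma$. Formula (LF) says that $\operatorname{Min}\Theta(w)=\operatorname{Min}\Gamma(w)$ for all $w$. This is clear if $\Gamma$ is closed, and both sides are empty if $\Gamma$ is degenerate.

Conversely, let (LF) hold with $\Gamma$ nondegenerate. Then $0\in\operatorname{Min}\Gamma(0)=\operatorname{Min}\Theta(0)$, so $\Theta$ is nondegenerate. By Lemma 3.1, $\Theta(w)=\operatorname{Min}\Theta(w)+\mathbb R^s_+\subset\Gamma(w)$ for all $w$. ∎

For $d\in R$, put

$$S_d=S+\mathbb R(0,d),\qquad\bar S_d=\operatorname{cl}S_d=T(S;(0,d)).$$

The following conditions involve only the constraints.

- **(C1)** $T_\Lambda=S$.
- **(C2)** $\bar S_d(0)=R+\mathbb Rd$ for all $d\in R$.
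- **(C3)$_s$** For all $d\in R$ and $w\in W$, every nonempty face of $\bar S_d(w)$ of depth at most $s$ meets $S(w)$.

Condition (C1) is Abadie's constraint qualification for $\Lambda$; see [4] for its usual form. A *test objective* is a map

$$f(w,z)=\ell(w-\bar w,z-\bar z)+\|z-\bar z\|^2(1,\dots,1),\qquad\ell\text{ linear}.\tag{7}$$

It satisfies $f'=\ell$. It is admissible if no $z\in\Lambda(\bar w)$ makes all components of $\ell(0,z-\bar z)$ negative. Indeed, $\bar z$ is then the only point of $\Lambda(\bar w)$ with $f(\bar w,z)\le0$, and Lemma 3.2(i) applies.

**Theorem 3.5.** *For each $s\ge2$, the following are equivalent.*

(a) (LF) *holds for every admissible objective with $s$ components that is differentiable at $\bar v$.*

(b) (LF) *holds for every admissible test objective with $s$ components.*

(c) (C1), (C2) *and* (C3)$_s$ *hold.*

*For $s=1$,* (c) *still implies* (a), *and* (b) *still implies* (C1).

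*Proof.* Clearly (a) implies (b).

*Step 1: (b) implies (C1) for $s\ge1$.* Formula (LF) with $\ell=0$ gives $\operatorname{dom}S=\operatorname{cl}\operatorname{dom}T_\Lambda$. Suppose that $T_\Lambda\ne S$. Since $T_\Lambda$ is closed, there is $v=(w,z)\in\operatorname{ri}S\setminus T_\Lambda$. Then $w\in\operatorname{ri}\operatorname{dom}S\subset\operatorname{dom}T_\Lambda$.

Choose a linear functional $a$ with $a\ge0$ on $T_\Lambda$ and $a(v)<0$. The test objective with $\ell=(a,\dots,a)$ is admissible. For it, $\Theta\subset W\times\mathbb R^s_+$ and $\Theta(w)\ne\emptyset$. By Lemma 3.1, the left side of (LF) at $w$ contains some $y\ge0$. This $y$ is not in the right side, because $\ell(v)<0$. This is a contradiction.

For the next two steps we record a consequence of (b), (C1) and Lemma 3.4. Regard a linear map $A:Z\to\mathbb R^j$, $j\le s$, as a map on $W\times Z$. Then

$$AR\cap(-\mathbb R^j_+)=\{0\}\quad\Longrightarrow\quad E[S,A]\text{ is closed}.\tag{8}$$

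To see this, add $s-j$ zero components to $A$. The resulting test objective is admissible, and its cone $E[S,A]\times\mathbb R^{s-j}_+$ is nondegenerate. If, in addition, $d\in R$ and $Ad=0$, then $E[\bar S_d,A]\subset\operatorname{cl}E[S,A]$, and so

$$E[\bar S_d,A]=E[S,A].\tag{9}$$

*Step 2: (b) implies (C2) for $s\ge2$.* We first show that $R$ is polyhedral. Otherwise (F6) gives a linear $A:Z\to\mathbb R^2$ and a point $q\in\operatorname{cl}(AR)\setminus AR$. This point is nonzero and lies on a supporting line of the cone $AR$. After a linear change of coordinates, $q=(-1,0)$ and $AR\subset\{y_2\ge0\}$. Then $AR\cap(-\mathbb R^2_+)=\{0\}$, while $(0,q)\in\operatorname{cl}E[S,A]\setminus E[S,A]$. This contradicts (8).

Thus $R+\mathbb Rd$ is closed for $d\in R$, and it is clearly contained in $\bar S_d(0)$. Let a linear functional $a$ be nonnegative on $R+\mathbb Rd$. Then $a(d)=0$, and (9) shows that $a\ge0$ on $\bar S_d(0)$. Separation gives (C2).

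*Step 3: (b) implies (C3)$_s$.* Let $\Phi\ne\emptyset$ be the set of lexicographic minimizers of $A:Z\to\mathbb R^s$ over $\bar S_d(w)$, and let $y$ be the minimal value. The set $\bar S_d(w)$ is stable under addition of $R+\mathbb Rd$, so $A$ is lexicographically nonnegative on that cone. Hence $Ad=0$ and $AR\cap(-\mathbb R^s_+)=\{0\}$. By (9), some $z\in S(w)$ satisfies $Az\le y$. Minimality forces $Az=y$, that is, $z\in\Phi$.

*Step 4: (c) implies (a) for $s\ge1$.* Put $\ell=\nabla f(\bar v)$, $A=\ell(0,\cdot)$ and $\Gamma=E[S,\ell]$. By Lemma 3.4, we may assume that $AR\cap(-\mathbb R^s_+)=\{0\}$, and we must show that $\Gamma$ is closed.

Choose $d\in\operatorname{ri}(R\cap\ker A)$ and put $\Gamma'=E[\bar S_d,\ell]\supset\Gamma$. By (C2), $\Gamma'(0)=\Gamma(0)$ and

$$\{z\in\bar S_d(0):Az\le0\}=(R\cap\ker A)+\mathbb Rd=\operatorname{span}(R\cap\ker A).$$

So $\Gamma'$ is closed by (4). By (F4), each nonempty section $\Gamma'(w)$ has recession cone $\Gamma(0)$.

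Let $\Psi$ be a nonempty face of $\Gamma'(w)$. Write some $y\in\Psi$ as $\ell(w,z)+c$, with $z\in\bar S_d(w)$ and $c\ge0$. Both $y+c$ and $y-c$ belong to $\Gamma'(w)$, so $\ell(w,z)\in\Psi$. Therefore

$$\Phi=\{z\in\bar S_d(w):\ell(w,z)\in\Psi\}\ne\emptyset .$$

By Lemma 2.2(i), $\Psi$ is the set of lexicographic minimizers over $\Gamma'(w)$ of a linear map $B:\mathbb R^s\to\mathbb R^s$. Hence $\Phi$ is the set of lexicographic minimizers of $BA$ over $\bar S_d(w)$. By (C3)$_s$, $\Phi$ meets $S(w)$, and so $\Psi$ meets $\Gamma(w)$. Now (F5) gives $\Gamma(w)=\Gamma'(w)$. Thus $\Gamma=\Gamma'$ is closed. ∎

**Corollary 3.6.** *Formula* (LF) *holds for all admissible objectives differentiable at $\bar v$, with any number of components, if and only if* (C1) *holds and $S_d$ is closed for every $d\in R$.*

*Proof.* If every $S_d$ is closed, then $\bar S_d(w)=S(w)+\mathbb Rd$. This gives (C2). It also gives (C3)$_s$ for all $s$, since the faces of this set are invariant under $\mathbb Rd$. Conversely, if (C2) and all the conditions (C3)$_s$ hold, then Lemma 2.2(i), (F4) and (F5) give $S_d(w)=\bar S_d(w)$ for all $w$. Apply Theorem 3.5. ∎

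## 4. Generalized Clarke epiderivatives in a multi-objective parametric discrete optimal control problem

We return to (1)–(3). From now on a *cost* is an objective of the form (1). Every test objective (7) is a cost.

Let $\widehat C_0,\widehat C_N,\widehat\Omega_k$ be the smallest faces of $C_0,C_N,\Omega_k$ that contain the corresponding component of every process feasible for some parameter. The *adjoint system* has as unknowns weights $\lambda>0$, vectors $p_0,\dots,p_N$, and subgradients

$$(a^i_k,b^i_k,c^i_k)\in\partial h^i_k(\bar x_k,\bar u_k,\bar w_k),\qquad a^i_N\in\partial h^i_N(\bar x_N).$$

For $0\le k<N$, it requires

$$\begin{aligned}&p_k=A_k^*p_{k+1}-\sum_i\lambda_ia^i_k,&&\nu_k:=B_k^*p_{k+1}-\sum_i\lambda_ib^i_k\in\mathcal N(\widehat\Omega_k;\bar u_k),\\&\eta_0:=p_0\in\mathcal N(\widehat C_0;\bar x_0),&&\eta_N:=-p_N-\sum_i\lambda_ia^i_N\in\mathcal N(\widehat C_N;\bar x_N).\end{aligned}\tag{10}$$

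Suppose that (10) is solvable. In each of these subdifferentials and normal cones, take the smallest face containing all the elements that occur in solutions. Let $g^i_k$, $0\le k\le N$, be the support function of the face chosen in $\partial h^i_k$. Let $C_0^\sharp,C_N^\sharp,\Omega_k^\sharp$ be the polars of the faces chosen in the normal cones. If $h^i_k$ is differentiable at the reference point, then $g^i_k$ is simply its derivative.

**Theorem 4.1.** *Let the cost $f$ be admissible. If* (10) *has no solution, then $D^C\mathcal F(\bar w,\bar y)(w)=\emptyset$ for all $w$. Otherwise, for all $w\in W$,*

$$D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\Big\{\Big(\sum_{k=0}^{N-1}g^i_k(x_k,u_k,w_k)+g^i_N(x_N)\Big)_{i=1}^s\Big\},$$

*where $(x,u)$ ranges over the solutions of* (2) *with $x_0\in C_0^\sharp$, $x_N\in C_N^\sharp$ and $u_k\in\Omega_k^\sharp$.*

*Proof.* By (F1), $\widehat K$ is the product of $\widehat C_0$, $\widehat C_N$, the $\widehat\Omega_k$ and the intermediate state spaces. Its normal cone is the product of their normal cones. The summands in (1) depend on disjoint groups of variables, so $\partial f^i(\bar v)$ is the product of their subdifferentials. Written componentwise, (5) is (10). By (F1) again, $\Sigma^i$ and $\mathcal N^\sharp$ are the products of the faces just chosen. Hence $g^i=\sum_kg^i_k$, and $K^\sharp$ is the product of the polars. Theorem 3.3 completes the proof. ∎

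Let $m$ be the largest dimension of a nonpolyhedral cone among

$$T(C_0;\bar x_0),\qquad T(C_N;\bar x_N),\qquad T(\Omega_k;\bar u_k)\quad(0\le k<N).\tag{11}$$

If there is such a cone, then $m\ge3$. If all these cones are polyhedral, put $m=2$.

**Theorem 4.2.** *The following are equivalent.*

(a) (LF) *holds for every admissible cost differentiable at $\bar v$, with any number of criteria.*

(b) (LF) *holds for every admissible test objective with $m-1$ criteria.*

(c) $T_\Lambda=S$, *and $S+\mathbb R(0,d)$ is closed for every $d\in R$.*

*For every $m\ge3$ there is a system with $N=2$ for which* (a) *fails, although* (LF) *holds for all admissible differentiable costs with at most $m-2$ criteria.*

*Proof.* Corollary 3.6 shows that (c) implies (a), and (a) clearly implies (b).

Assume (b). Theorem 3.5 gives (C1). If $m=2$, every $S_d$ is polyhedral, and (c) follows. If $m\ge3$, Theorem 3.5 also gives (C2) and (C3)$_{m-1}$. Let $P$ be the smallest face of $T(K;\bar z)$ containing $\bigcup_wS(w)$. By (F1) and (F2),

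$$\bar S_d=T(S;(0,d))=Q\cap\big(W\times T(P;d)\big)\qquad(d\in R).$$

The cone $P$ is a product of state spaces and of faces of the cones (11). Thus $T(P;d)$ is a product of closed convex cones, each polyhedral or of dimension at most $m$. By Lemma 2.2(ii), all nonempty faces of $\bar S_d(w)$ have depth at most $m-1$. Hence (C3)$_s$ holds for every $s$, and (c) follows from Theorem 3.5 and Corollary 3.6.

The last assertion is proved in Example 4.5. ∎

Theorem 4.2 contains [18, Theorem 4.1]. Under (A1), $Q$ meets $W\times\operatorname{int}K$, so (C1) holds by (F2). Under (A2), the only cone to be checked in (c) is $S$ itself. By Lemma 3.2(i), (A2) also makes the domination hypothesis of [18] redundant.

Condition (c) covers many problems that (A2) excludes. Suppose that the cones (11) are polyhedral, as they are for boxes and ellipsoids. Suppose also that, for some parameter, a feasible process satisfies each nonpolyhedral constraint in (3) in the relative interior. Then (C1) follows from [14, Theorem 23.8] by taking polars, and (c) holds whatever $R$ is.

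For nonsmooth costs the answer is different. Let $\pi_k(w,z)=(x_k,u_k,w_k)$ for $k<N$, and let $\pi_N(w,z)=x_N$.

**Theorem 4.3.** *The following are equivalent.*

(a) (LF) *holds for every admissible cost, with any number of criteria.*

(b) (LF) *holds for every admissible cost with two criteria.*

(c) $T_\Lambda=S$, *and for each $k=0,\dots,N$, either $\pi_k(\{0\}\times R)=\{0\}$ or $\dim\pi_kS\le1$.*

*Proof.* Clearly (a) implies (b). Assume (b). Theorem 3.5 gives (C1). Suppose that the alternative in (c) fails at stage $k$. Choose $d\in R$ such that $\delta=\pi_k(0,d)$ is a unit vector. Choose $v^0=(w^0,z^0)\in S$ such that the component $\zeta$ of $\pi_kv^0$ orthogonal to $\delta$ is nonzero. Put

$$\gamma(v)=\big(\|\pi_kv\|-\langle\delta,\pi_kv\rangle,\ -\langle\zeta,\pi_kv\rangle\big),\qquad f(v)=\gamma(v-\bar v)+\|z-\bar z\|^2(1,1).$$

Then $f$ is a cost with $f'=\gamma$. It is admissible by Lemma 3.2(i), since $f^1>0$ for $z\ne\bar z$.

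We have $\gamma^1\ge0$, and $\gamma^1(v)=0$ implies $\gamma^2(v)=0$. Hence $E[S,\gamma]$ is nondegenerate and does not contain $(w^0,(0,-\|\zeta\|^2))$. But $\gamma(v^0+t(0,d))\to(0,-\|\zeta\|^2)$ as $t\to\infty$, so this point lies in its closure. This contradicts Lemma 3.4.

Now assume (c), and let $f$ be an admissible cost with $E[S,f']$ nondegenerate. By Lemma 3.4, it suffices to show that this cone is closed. Let $h_k'$ be the directional derivative of $(h^1_k,\dots,h^s_k)$ at $\pi_k\bar v$, and put

$$P_k=\{(v_k,y_k):v_k\in\operatorname{cl}\pi_kS,\ y_k\ge h'_k(v_k)\}.$$

Let $P$ consist of the elements of $\prod_kP_k$ with $v=(v_0,\dots,v_N)\in Q$. Since $W\times T(K;\bar z)$ is a closed product over the stages, $S=Q\cap\prod_k\operatorname{cl}\pi_kS$. Therefore $E[S,f']=JP$, where $J(v,y_0,\dots,y_N)=(w,\sum_ky_k)$.

Choose $q=(v_k,y_k)_k\in\operatorname{ri}(P\cap\ker J)$. Then $v\in\{0\}\times R$ and $f'(v)\le\sum_ky_k=0$. Nondegeneracy gives $f'(v)=0$, and hence $y_k=h'_k(v_k)$ for all $k$. By (c), for each $k$ either $q_k=(v_k,y_k)$ is zero or $P_k$ is polyhedral; here we use that a sublinear function on a line is piecewise linear. In both cases $\operatorname{cone}(P_k-q_k)$ is closed.

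The cone $P+\mathbb Rq=\operatorname{cone}(P-q)$ is the intersection of $\prod_k\operatorname{cone}(P_k-q_k)$ with a subspace, so it is closed. It meets $\ker J$ in $\operatorname{span}(P\cap\ker J)$. By (F3), $JP=J(P+\mathbb Rq)$ is closed. ∎

Our first example satisfies every hypothesis of [18, Theorem 4.1] except (A2). Formula (LF) fails in it, and Theorem 4.1 gives the correct value.

**Example 4.4.** Let $N=1$, $u_0=(\alpha,\beta,\gamma)$, $x_1=\beta-w$, and

$$C_0=\mathbb R,\qquad C_1=\mathbb R_+,\qquad\Omega_0=\{\alpha\ge0,\ \gamma\ge0,\ \alpha\gamma\ge\beta^2\}.$$

Take $\bar v=0$ and $f=(\alpha+\beta+\|z\|^2,\ \alpha-\beta+\|z\|^2)$. Since $f^1+f^2>0$ at every nonzero feasible $z$, Lemma 3.2(i) applies. The choice $u_0=(1,0,1)$, $w=-1$ verifies (A1), so $\widehat K=K$.

In (10), the vector $-\nu_0=(\lambda_1+\lambda_2,\ \lambda_1-\lambda_2-p_1,\ 0)$ must define a nonnegative functional on $\Omega_0$, and $\eta_1=-p_1\le0$. This means that $p_1=\lambda_1-\lambda_2\ge0$. The vectors $\nu_0$ generate an extreme ray of $\mathcal N(\Omega_0;0)$. Thus $\Omega_0^\sharp=\{\alpha\ge0\}$, $C_0^\sharp=\mathbb R$ and $C_1^\sharp=\mathbb R_+$. Theorem 4.1 gives

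$$D^C\mathcal F(0,0)(w)=\{(\beta,-\beta):\beta\ge w\}.$$

In the linearized problem, either $\alpha>0$ or $\alpha=\beta=0$. So the right side of (LF) is $\{(0,0)\}$ for $w\le0$ and is empty for $w>0$.

The second example proves the last assertion of Theorem 4.2.

**Example 4.5.** Let $m\ge3$ and $r=m-1$. On $\mathbb R^r$ define

$$\varphi_{r+1}=0,\qquad\varphi_j(a)=\big(\max\{0,\varphi_{j+1}(a)-a_j\}\big)^2\quad(j=r,\dots,2).$$

These functions are nonnegative, convex and $O(\|a\|^2)$ near $0$. Put

$$\Delta=\Delta_0=\{a\in[-1,1]^r:a_1\ge\varphi_2(a)\},\qquad\Delta_j=\Delta\cap\{a_1=\dots=a_j=0\}.$$

Induction gives, for $0\le j<r$,

$$\Delta_j=\{a\in[-1,1]^r:a_1=\dots=a_j=0,\ a_{j+1}\ge\varphi_{j+2}(a)\}.$$

In particular, $\Delta_{r-1}=[0,e_r]$, where $e_r$ is the last unit vector, and $\Delta_r=\{0\}$.

It follows that the first nonzero coordinate of a nonzero point of $\Delta$ is positive. Conversely, if the first nonzero coordinate of $a$ is positive, then $ta\in\Delta$ for small $t>0$. Thus $\operatorname{cone}\Delta$ is the cone of lexicographically nonnegative vectors.

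Consequently, a linear functional minimized over $\Delta_j$ at $0$ agrees on $\operatorname{span}\Delta_j$ with a nonnegative multiple of $a_{j+1}$. Its set of minimizers is $\Delta_j$ or $\Delta_{j+1}$. Hence the face $\{0\}$ of $\Delta$ has depth exactly $r$.

Let $\Omega=\{(\tau a,\tau):a\in\Delta,\ \tau\ge0\}$. This is a closed convex cone of dimension $m$. It is not polyhedral, because its projection $\operatorname{cone}\Delta$ is not closed. Take $N=2$, $X_k=U_k=\mathbb R^m$, $W_0=\mathbb R$, $W_1=\{0\}$, $C_0=C_2=\{0\}$ and $\Omega_0=\Omega_1=\Omega$. Writing $u_0=(a,\alpha)$ and $u_1=(b,\beta)$, let

$$x_1=x_0+(a,\alpha)-w\,(e_r/2,\,1),\qquad x_2=x_1-(b,0).$$

Take $\bar v=0$. Since $K$ is a closed convex cone, $\Lambda=S$ and (C1) holds. The endpoint conditions give $\alpha=w$ and $b=a-we_r/2$. In the remaining coordinates,

$$S=\{(w,a,\beta):(a,w)\in\Omega,\ (a-we_r/2,\ \beta)\in\Omega\}.$$

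So $R$ is the ray generated by the vector $d$ with $a=0$ and $\beta=1$. Conditions (C2) and (C3)$_s$ are trivial at the zero vector of $R$, so only this $d$ needs checking. We have

$$S_d=\{(w,a,\beta):(a,w)\in\Omega,\ a-we_r/2\in\operatorname{cone}\Delta\}.$$

The points of $\Omega$ with $a_1>0$ are dense in $\Omega$ and satisfy the second condition. Hence $\bar S_d(w)=w\Delta\times\mathbb R$ for $w\ge0$, and $\bar S_d(w)=\emptyset$ for $w<0$. In particular $\bar S_d(0)=\mathbb Rd$. This proves (C2), and also (C3)$_s$ at $w=0$. For $w>0$,

$$S_d(w)=\big(w\Delta\setminus\{te_r:0\le t<w/2\}\big)\times\mathbb R .$$

A face of $\bar S_d(w)$ meets $S(w)$ if and only if it meets $S_d(w)$. The only nonempty face of $w\Delta$ contained in the removed segment is $\{0\}$. So the only nonempty face of $\bar S_d(w)$ that misses $S(w)$ is $\{0\}\times\mathbb R$, and its depth is $r$.

Thus (C3)$_s$ holds exactly when $s\le r-1=m-2$. By Theorem 3.5, (LF) holds for all admissible differentiable costs with at most $m-2$ criteria, and it fails for some admissible test objective with $m-1$ criteria.
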